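# A Speed Limit for Modality Swapping in Contrastive Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive image-text models leave a *modality gap* between their two sets of embeddings. Yaras et al. (2024) proved that a learned temperature keeps this gap above $\Omega(1/\log(t)^2)$ when the modalities are confined to parallel planes, and proposed *modality swapping* to break that confinement. We determine how much can be gained this way. For $n$ pairs of free unit embeddings in dimension $d$, with random initialization and an eventually positive margin, every swapping rule leaves a gap of at least $c\,\log(t)^{-2}\,t^{-C/d}$. The logarithmic bound thus survives, with no parallel constraint, for a time exponential in $d$. The extra factor is necessary: swapping in a randomly rotated basis closes the gap polynomially, with an exponent of order $1/(nd)$. For the distance between paired embeddings, this exponent is optimal among all swapping rules up to a factor $2+O(1/d)$.

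**Keywords:** Modality Gap, Modality Swapping, Gradient Flow, Lower Bounds

## 1 Introduction

CLIP (Radford et al., 2021) maps images and captions to a common sphere and rewards true pairs for being more similar than false ones. Even so, the two modalities end up with visibly different centers (Liang et al., 2022). One family of remedies mixes the two members of each pair before the loss is computed. We ask how quickly such a remedy can work.

**Prior work and its limits.** The closest result is Theorem 3.2 of Yaras et al. (2024). It places the modalities on parallel planes with a trainable offset and assumes a positive margin. Gradient flow with the usual learned temperature then has gap $\Omega(1/\log(t)^2)$. The same paper introduces hard and soft swapping to leave this setting, and supports them by experiments. Mager et al. (2026) exchange whole embeddings instead of coordinates. Chowers et al. (2026) obtain a persistent gap by assuming a direction along which each modality is constant, together with doubly stochastic softmax matrices. To our knowledge, no closing rate is known for swapping, in either direction. Appendix A discusses further work.

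**Bounding the gap through volume.** The proof of Yaras et al. couples two scalars, the offset and the temperature. Free embeddings have no offset to follow, so we follow the volume of a set of initializations. Two effects shrink this volume:

- **Curvature.** The spheres contribute at most a factor $\beta^{2(d-1)}$, where $\beta$ is the inverse temperature. No swapping rule increases this contribution.
- **Competition between negatives.** The softmax contributes at most $e^{O(\beta)}$, *independently of the dimension*.

Closing the gap requires contraction in about $d$ directions, which must share these two factors.

**Summary of contributions.**

- **Lower bounds.** We prove a speed limit for every swapping rule, every $n\ge2$ and every $d\ge3$ (Theorems 3.2 and 3.3).
- **Matching constructions.** Swapping achieves a polynomial rate with the temperature still learned (Theorem 4.1). From uniform random initialization in high dimension, both bounds hold with no assumption on the margin (Corollary 4.2). The fixed basis of the original method can lose the polynomial rate entirely (Proposition 4.3).

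## 2 Problem Setup

We train the embeddings $\theta=(x_1,\dots,x_n,y_1,\dots,y_n)\in(\mathbb S^{d-1})^{2n}$ directly. The inverse temperature is $\beta=e^\nu$, with $\nu$ trainable. Write
$$z_i=\tfrac12(x_i+y_i),\qquad w_i=\tfrac12(x_i-y_i),$$
and let $z,w\in\mathbb R^{n\times d}$ have these rows. Unmarked norms are Euclidean or Frobenius.

**Contrastive loss.** For a matrix of logits $M$, the CLIP loss is
$$\ell(M)=\frac1{2n}\sum_{i}\Big[\log\sum_j e^{M_{ij}-M_{ii}}+\log\sum_j e^{M_{ji}-M_{ii}}\Big].$$

**Swapping rules.** A *swapping rule* is any fixed probability distribution on tuples $S=(S_1,\dots,S_n)$ of $d\times d$ matrices with operator norm at most one. It replaces $(x_i,y_i)$ by $(z_i+S_iw_i,\ z_i-S_iw_i)$. The similarities and the training loss are
$$Z^S_{ij}=\langle z_i+S_iw_i,\ z_j-S_jw_j\rangle,\qquad L(\theta,\nu)=\mathbb E_S\,\ell(\beta Z^S).$$
Ordinary training is $S_i=I$, and exchanging whole embeddings is $S_i=\pm I$.

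The methods of Yaras et al. leave the batch unchanged with probability $1-p$. Otherwise they use $S_i=\operatorname{diag}(\xi_{i1},\dots,\xi_{id})$ with independent entries. *Hard swapping* uses uniform signs. For *soft swapping* we take the entries uniform on $[-1,1]$. Their variances are $\sigma^2=1$ and $\sigma^2=1/3$. As in the original description, the swapped vectors enter the loss directly.

**Gradient flow.** We study $\frac{d}{dt}(\theta,\nu)=-\nabla L$ on $(\mathbb S^{d-1})^{2n}\times\mathbb R$ with the product metric. *Volume* means the uniform probability measure on the spheres times Lebesgue measure in $\nu$.

**Gap and margin.** The modality gap and the largest pair distance are
$$\Delta=\Big\|\frac1n\sum_i(x_i-y_i)\Big\|,\qquad D=\max_i\|x_i-y_i\|\ \ge\ \Delta .$$
We apply the margin of Yaras et al. to every batch that the loss can see:
$$\alpha=\min_{S}\ \min_{i\ne j}\ \min\{Z^S_{ii}-Z^S_{ij},\ Z^S_{ii}-Z^S_{ji}\},$$
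where $S$ ranges over the support of the rule.

## 3 Bounding the Closing Rate

### 3.1 Temperature Limits the Loss of Volume

After a change of time $t\mapsto s$ (Appendix B.1), the dynamics are generated by a bounded vector field $F$. Primes denote $d/ds$. The following lemma replaces the coupling between offset and temperature.

**Lemma 3.1.** *There is an absolute constant $C_0$ such that, for every swapping rule and at every state,*
$$\operatorname{div}F\ \ge\ -2(d-1)\,\nu'-C_0\,\beta .$$

The proof is in Appendix B.2. The lemma leads to our main lower bound.

**Theorem 3.2.** *Let $n\ge2$ and $d\ge3$, and fix any swapping rule. Suppose the initial state has density at most $K^d$ with respect to volume, and $\nu(0)$ lies in a bounded interval $\mathcal I$. Fix $\bar\alpha>0$ and $t_0\ge0$. With probability at least $1-e^{-d}$, the following holds. If $\alpha(t)\ge\bar\alpha$ for all $t\ge t_0$, then for all $t\ge2$,*
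$$\Delta(t)\ge\frac{c}{\log(t)^{2}}\;t^{-C/(\bar\alpha^2d)},\qquad D(t)\ge\frac{c}{\log(t)^{2/n}}\;t^{-C/(\bar\alpha^2nd)} .$$
*Here $C$ is absolute, and $c>0$ depends only on $n,\bar\alpha,t_0,K,\mathcal I$.*

The proof is in Appendix B.3. To see where the rate comes from, integrate Lemma 3.1: volume shrinks by at most about $\beta^{2(d-1)}e^{C_0\beta/\bar\alpha}$. Configurations with $\Delta\le\varepsilon$ have measure at most $(n\varepsilon)^{d-1}$. They can absorb a substantial share of the initializations only if $\varepsilon\gtrsim\beta^{-2}e^{-O(\beta/(\bar\alpha d))}$. Finally, $\beta=O(\log(t)/\bar\alpha)$.

**Remarks.**

- **An exponentially long logarithmic phase.** For $t\le e^{\bar\alpha^2d}$, the bound gives $\Delta(t)\ge ce^{-C}/\log(t)^2$. This is the rate of Yaras et al., now without parallel planes and for every swapping rule. The exponent $2$ arises because a similarity is bilinear in two points of the sphere.
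- **The assumptions.** Pairs may be mismatched before time $t_0$, and $n$ may be much larger than $d$. The density condition allows uniform embeddings, as well as separated von Mises–Fisher cones with concentration $O(d)$. It requires some randomness in $\nu(0)$, which may be confined to any fixed short interval.

### 3.2 An Explicit Limit on the Exponent

At late times the constant can be made explicit.

**Theorem 3.3.** *Let $n\ge2$ and $d\ge3$, and fix any swapping rule. For almost every initial state, if $\alpha_\infty:=\liminf_{t\to\infty}\alpha(t)>0$, then*
$$\limsup_{t\to\infty}\frac{\log D(t)}{\log t}\ \ge\ -\frac{2}{\alpha_\infty^2\,n(d-1)} .$$

The proof is in Appendix B.4.

## 4 Attaining the Closing Rate

We now take $n\ge3$, $d\ge n$ and $p\in(0,1]$.

### 4.1 Methods

Besides the original *fixed-basis* rules, we consider **rotated swapping**. Whenever a batch is swapped, we draw a Haar orthogonal matrix $U$ and use
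$$S_i=U\operatorname{diag}(\xi_{i1},\dots,\xi_{id})\,U^\top .$$

Let $\mathcal M$ be the set of regular simplices, meaning the matrices $V\in\mathbb R^{n\times d}$ whose rows are unit vectors with pairwise inner products $c_*=-1/(n-1)$. An aligned regular simplex has margin $\alpha_*=n/(n-1)$. Call a state *$\varepsilon$-regular* if
$$\operatorname{dist}(z,\mathcal M)\le\varepsilon,\qquad\|w\|\le\varepsilon,\qquad\beta\ge1/\varepsilon .$$
For a fixed basis, our rate depends on the least used coordinate:
$$\rho(V)=\min_{i,k}\ \frac1{n-1}\sum_{j\ne i}V_{jk}^2\ \le\ \frac1d .$$

### 4.2 Results and Implications

**Theorem 4.1.** *Consider hard or soft swapping. In each case below, $\alpha(t)\to\alpha_*$ and*
$$\Delta(t)\le D(t)\le t^{-\kappa+o(1)},\qquad\kappa=\frac{p\,\sigma^2\rho}{\alpha_*^2\,n}.$$

*(a) The rule is rotated, $\rho=1/(d+2)$, and the initial state is $\varepsilon_0$-regular, where $\varepsilon_0>0$ depends only on $n$.*

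*(b) The basis is fixed, $V\in\mathcal M$ has no zero entry, and $0<\rho<\rho(V)$. The initial state is $\varepsilon$-regular with $\|z-V\|\le\varepsilon$, for a sufficiently small $\varepsilon=\varepsilon(V,\rho,p)$.*

The proof is in Appendix B.5. In high dimension, random initializations reach the regular states, although their pairs start with no preference for the correct match.

**Corollary 4.2.** *Fix $n\ge3$, $p\in(0,1]$ and a bounded interval $\mathcal I$ of positive length. Draw all embeddings independently and uniformly, and draw $\nu(0)$ independently and uniformly from $\mathcal I$. For hard or soft swapping, fixed-basis or rotated, with probability tending to one as $d\to\infty$,*
$$\Delta(t)\ge c\,\log(t)^{-2}\,t^{-C/d}\qquad\text{for all }t\ge2,$$
*where $C$ is absolute and $c$ is independent of $d$. For the rotated rules, on the same event,*
$$\Delta(t)\le t^{-p\sigma^2/(\alpha_*^2n(d+2))+o(1)}\qquad\text{as }t\to\infty .$$

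The proof is in Appendix B.6. Without rotation, the gap can occupy a coordinate that carries no content. This is where the parallel model puts it.

**Proposition 4.3.** *Let $V\in\mathcal M$ have rows $v_i$ and zero last column. Initialize*
$$x_i=\sqrt{1-\gamma_0^2}\,v_i+\gamma_0e_d,\qquad y_i=\sqrt{1-\gamma_0^2}\,v_i-\gamma_0e_d,$$
*with any $\gamma_0\in(0,1)$ and any temperature. Under fixed-basis hard or soft swapping, even with $p=1$, we have $\Delta(t)=\Omega(\log(t)^{-3/n})$.*

The proof is in Appendix B.7.

**Remarks.**

- **The dependence on $d$ is sharp.** By Corollary 4.2, the factor $t^{-C/d}$ in Theorem 3.2 cannot be replaced by $t^{-o(1/d)}$.
- **Rotated hard swapping is nearly optimal.** From $\varepsilon_0$-regular states, every rule has limiting margin $\alpha_*$ (Lemma B.1). Outside a null set, no rule therefore gives $D$ an exponent above $2/(\alpha_*^2n(d-1))$. Rotated hard swapping with $p=1$ achieves $1/(\alpha_*^2n(d+2))$.
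- **The original method depends on orientation.** Suppose $n$ is a power of two and $n-1$ divides $d$. Repeating and rescaling the nonconstant columns of a Sylvester Hadamard matrix gives a simplex with $\rho(V)=1/d$. Near it, fixed-basis hard swapping with $p=1$ is also nearly optimal. On the null set of states in Proposition 4.3, the same rule is only logarithmic.

## 5 Conclusion

Swapping can turn logarithmic closure of the modality gap into polynomial closure. Its exponent, however, is $O(1/d)$ for every rule, so the logarithmic lower bound persists for exponentially long. For $D$, a factor of about two remains between our exponents. For $\Delta$, the dependence on $n$ remains open, between $1/(nd)$ and $1/d$. Our results concern free embeddings and the expected loss. They do not cover parameterized encoders, sampling noise, or rules that adapt to the current embeddings.

## A Related Works

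**Modality gap.** Zhang et al. (2024) and Yi et al. (2025) attribute the gap to dimensional collapse. Oh et al. (2023) mix modalities to create additional negatives, which falls outside our definition of a swapping rule. Our model and that of Yaras et al. (2024) are not nested. They allow general encoders within the parallel planes, while we allow every embedding to move freely.

**Free features.** Treating embeddings as variables follows Mixon et al. (2020). The optimality of the simplex for normalized features is due to Lu and Steinerberger (2020), and Yaras et al. (2022) analyze the landscape. Logarithmic growth of the logit scale, and analysis through normalized loss weights, are familiar from Soudry et al. (2018) and Lyu and Li (2020).

**Volume and noise.** Liouville's formula is classical (Arnold, 1992). Duvenaud et al. (2016) use Jacobian determinants to track the entropy lost during training. The interpretation of small feature noise as a quadratic penalty, which underlies the last step of Theorem 4.1, comes from Bishop (1995) and Wager et al. (2013).

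## B Proofs

### B.1 Preliminaries

A *comparison* $l$ consists of an anchor $i$, an index $j\ne i$, and a type (row or column). Its margin $m_l$ is $Z^S_{ii}-Z^S_{ij}$ or $Z^S_{ii}-Z^S_{ji}$, respectively. Write $l'\sim l$ if the anchors and types agree. Define
$$P_l=\frac{e^{-\beta m_l}}{1+\sum_{l'\sim l}e^{-\beta m_{l'}}},\qquad \mu=\frac1{2n}\mathbb E\sum_lP_l\in(0,1),\qquad \mathbb A[f]=\frac{\mathbb E\sum_lP_lf_l}{\mathbb E\sum_lP_l}.$$
Thus $\mathbb A$ is expectation under a probability measure on pairs $(S,l)$.

Put $g_l=(\nabla_\theta m_l,m_l)$. Differentiation gives $-\nabla L=\beta\mu\,\mathbb A[g]$. In the time $ds=\beta\mu\,dt$, the dynamics are
$$(\theta,\nu)'=F:=\mathbb A[g],\qquad\text{so in particular}\quad\nu'=\mathbb A[m].\tag{1}$$
We have $|m_l|\le3$, and $\|g_l\|$ is bounded by an absolute constant. Hence $F$ generates a complete smooth flow.

Since $\int_0^t(d\nu/dt)^2\le L(0)\le\log n+3\beta(0)$,
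$$|\nu(t)-\nu(0)|\le\sqrt{t(\log n+3\beta(0))}.\tag{2}$$
So $s$ is finite whenever $t$ is. Conversely, $\beta\mu$ is bounded below on bounded intervals of $s$. Both times therefore range over $[0,\infty)$.

Whenever $\alpha\ge\bar\alpha>0$,
$$\nu'\ge\bar\alpha,\qquad \frac{d\beta}{dt}=\beta^2\mu\,\mathbb A[m]\le3n\beta^2e^{-\bar\alpha\beta}.\tag{3}$$

Finally, put $u_i=S_iw_i$ and
$$c_{ij}=\langle z_i,z_j\rangle,\qquad b_i=\|w_i\|^2+\|u_i\|^2,\qquad a_{ij}=\langle u_i,z_j\rangle-\langle z_i,u_j\rangle .$$
Because $\|z_i\|^2+\|w_i\|^2=1$, the two comparisons of anchor $i$ with $j$ have margins
$$m=1-b_i-c_{ij}+\langle u_i,u_j\rangle\pm a_{ij}.\tag{4}$$

### B.2 Proof of Lemma 3.1

Let $\operatorname{Lap}$ be the Laplacian on the product of spheres. We first show that
$$\operatorname{Lap}m_l\ge-2(d-1)\,m_l.\tag{5}$$
A bilinear function of two distinct sphere variables is an eigenfunction with eigenvalue $-2(d-1)$. This covers $Z^S_{ij}$ for $i\ne j$, and also $\langle x_i,y_i\rangle$.

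On the diagonal, $Z^S_{ii}=\langle x_i,y_i\rangle+w_i^\top Bw_i$ with $B=I-S_i^\top S_i\succeq0$. Using $\operatorname{Lap}(x^\top Bx)=2\operatorname{tr}B-2d\,x^\top Bx$, we get
$$\big(\operatorname{Lap}+2(d-1)\big)\,w_i^\top Bw_i=\operatorname{tr}B-\tfrac12\big(x_i^\top Bx_i+y_i^\top By_i\big)\ge0 .$$
This proves (5).

Next, $\operatorname{div}g_l=\operatorname{Lap}m_l$ and $\nabla\log P_l=-\beta g_l+\beta\sum_{l'\sim l}P_{l'}g_{l'}$. Differentiating the weights in (1) gives
$$\operatorname{div}F=\mathbb A[\operatorname{Lap}m]+\mathbb A\big[\langle g-F,\nabla\log P\rangle\big].$$
Consequently, for an absolute constant $C$,
$$\operatorname{div}F\ge-2(d-1)\nu'-\beta\,\mathbb A\big[\|g-F\|^2\big]-C\beta\min\{1,ne^{-\beta\alpha}\}.\tag{6}$$
The lemma follows because $g$ is bounded. ∎

### B.3 Proof of Theorem 3.2

Let $E$ be the event that $\alpha(t)\ge\bar\alpha$ for all $t\ge t_0$. We may assume $\bar\alpha\le3$. The constants $\nu_1,s_0,K_1,K_2,c_1$ below depend only on $n,\bar\alpha,t_0,K,\mathcal I$.

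**Step 1: the Jacobian.** By (2), $|\nu|\le\nu_1$ up to time $t_0$, and $s(t_0)\le s_0:=t_0e^{\nu_1}$. On $E$, (3) gives, for every $s\ge0$,
$$\nu(s)\ge-\nu_1+\bar\alpha(s-s_0)_+,\qquad\int_0^s\beta\le s_0e^{\nu_1}+\beta(s)/\bar\alpha.\tag{7}$$
By Liouville's formula, the time-$s$ flow has Jacobian $\operatorname{Jac}_s=\exp\int_0^s\operatorname{div}F$. On $E$, Lemma 3.1 therefore gives
$$\operatorname{Jac}_s^{-1}\le K_1^d\,\Psi(\nu(s)),\qquad\Psi(\nu):=\beta^{2(d-1)}e^{C_0\beta/\bar\alpha}.$$
The flow is a diffeomorphism. So the law of the state at time $s$, restricted to $E$, has density at most $(KK_1)^d\Psi(\nu)$. It is supported where the first inequality in (7) holds.

**Step 2: small gaps have small volume.** A Euclidean ball of radius $\varepsilon<1$ meets the sphere within a cap of angular radius $\arcsin\varepsilon$. The measure of that cap is
$$\frac{\int_0^\varepsilon v^{d-2}(1-v^2)^{-1/2}\,dv}{2\int_0^1v^{d-2}(1-v^2)^{-1/2}\,dv}\le\varepsilon^{d-1},$$
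as one sees by rescaling $v$. The bound $\varepsilon^{d-1}$ is trivial for $\varepsilon\ge1$.

Let $(h,r)$ be either $(\Delta,1)$ or $(D,n)$, and put $k=r(d-1)$. For $\Delta$, condition on all vectors except $x_1$. For $D$, condition on all the $y_i$. In both cases $\{\theta:h\le\varepsilon\}$ has measure at most $(n\varepsilon)^k$. We also note that $k-1\ge k/2$ and $k-1\ge rd/3$.

**Step 3: all times at once.** Define the threshold
$$\varepsilon(\nu)=c_1(\beta\Psi)^{-1/(k-1)}=c_1\beta^{-a}e^{-b\beta},\qquad a=\frac{2d-1}{k-1}\le5,\quad b=\frac{C_0}{\bar\alpha(k-1)} .$$
For $\nu\ge-\nu_1$, we have $|d\varepsilon/d\nu|\le6c_1e^{5\nu_1}\le1$ if $c_1$ is small. Also $|h'|,|\nu'|\le C_1$ for an absolute constant $C_1$.

Suppose a trajectory in $E$ satisfies $h\le\varepsilon(\nu)=:\varepsilon_*$ at some time. For the next $\varepsilon_*/(2C_1)$ units of $s$, we have $\varepsilon(\nu)\in[\varepsilon_*/2,3\varepsilon_*/2]$ and $h\le3\varepsilon(\nu)$. Hence
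$$N:=\int_0^\infty\frac{\mathbf 1\{h\le3\varepsilon(\nu)\}}{\varepsilon(\nu)}\,ds\ \ge\ \frac1{3C_1}.$$
On the other hand, Steps 1 and 2 and Tonelli's theorem give
$$\mathbb E[N\mathbf 1_E]\le(KK_1)^d(3n)^k\int_{-\nu_1}^\infty\Big(s_0+\frac{\nu+\nu_1}{\bar\alpha}\Big)\Psi\,\varepsilon^{k-1}\,d\nu\le(K_2c_1)^{k-1},$$
because $\Psi\varepsilon^{k-1}=c_1^{k-1}e^{-\nu}$. For small $c_1$, Markov's inequality bounds the probability that $E$ holds and the threshold is ever reached by $e^{-d}/2$. We take a union bound over the two choices of $h$.

**Step 4: return to training time.** We have $a\le2/r+3/(k-1)$ and $\beta\le e^\beta$. Since $\beta\ge e^{-\nu_1}$, it follows that
$$\varepsilon(\nu)\ge c\,\beta^{-2/r}\exp\big(-C\beta/(\bar\alpha rd)\big).$$
By (3), $e^{\bar\alpha\beta/2}$ has bounded $t$-derivative after $t_0$. Thus $\beta(t)\le(2/\bar\alpha)\log t+O(1)$ for $t\ge2$, uniformly in $d$ and in the rule. Substitution proves both bounds. ∎

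### B.4 Proof of Theorem 3.3

Put $k=n(d-1)$. If the conclusion fails, there are rationals $\bar\alpha>0$ and $\kappa>2/(\bar\alpha^2k)$ such that eventually $\alpha\ge\bar\alpha$ and $D\le t^{-\kappa}$. It suffices to show that each such pair of rationals describes a null set of initial states.

On such a trajectory, (3) gives $\beta\to\infty$ and $\log t\ge(\bar\alpha-o(1))\beta$. Thus $D\le e^{-(\kappa\bar\alpha-o(1))\beta}$.

We now estimate the variance in (6). The partial gradients of (4) in $z_i,z_j,w_i,w_j$ each have norm at most $1+O(D)$. The metric is $2(\|dz\|^2+\|dw\|^2)$, so $\|\nabla_\theta m\|^2\le2+O(D)$.

Moreover, $m=1-c_{ij}+O(D)$ uniformly in $S$, and the denominators of the $P_l$ lie in $[1,n]$. For any fixed $\eta>0$, the $\mathbb A$-probability that $m>\alpha+\eta$ is therefore $O(e^{-\beta\eta/2})$. The variance of $m$ thus tends to zero, and
$$\mathbb A[\|g-F\|^2]\le2+o(1).$$
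Integrating (6) yields $\operatorname{Jac}_s^{-1}\le e^{(2/\bar\alpha+o(1))\beta}$.

Choose $a,b$ with $2/\bar\alpha<a<bk<\kappa\bar\alpha k$. Let $N_j$ be the set of initial states for which
$$\operatorname{Jac}_s^{-1}\le e^{a\beta},\qquad D\le e^{-b\beta},\qquad\nu\ge\bar\alpha s/2\qquad\text{for all }s\ge j.$$
Every state under consideration lies in some $N_j$. Change of variables and Step 2 of Appendix B.3 give, for every $s\ge j$,
$$\operatorname{vol}(N_j)\le\int_{\bar\alpha s/2}^\infty\exp\big((a-bk)e^\nu\big)\,d\nu .$$
The right side tends to zero as $s\to\infty$. ∎

### B.5 Proof of Theorem 4.1

Set
$$\delta=\operatorname{dist}(z,\mathcal M),\qquad\omega=\|w\|,\qquad H=\omega^2+e^{-\beta},\qquad r_{ij}^2=\|w_i\|^2+\|w_j\|^2 .$$
Let $q_{ij}=q_{ji}$ be the total $\mathbb A$-probability of the four comparisons on $\{i,j\}$, and let $q_i=\sum_{j\ne i}q_{ij}$. Then $\sum_{i<j}q_{ij}=1$ and $\sum_iq_i=2$. Unless stated otherwise, constants depend only on $n$.

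The tangent projections at $x_i$ and $y_i$ both equal $I-z_iz_i^\top+O(\omega)$. So (1) and (4) give
$$z_i'=-\frac12\sum_{j\ne i}q_{ij}(z_j-c_{ij}z_i)+O(\omega),\qquad\|w_i'\|\le Cq_i.\tag{8}$$

**Lemma B.1.** *There is $\varepsilon_0(n)>0$ with the following property, for every swapping rule. Start from an $\varepsilon$-regular state with $\varepsilon\le\varepsilon_0$. Then all $m_l$ stay in $[1,2]$, $\omega\le\sqrt2\,\varepsilon$, $\delta=O(\sqrt\varepsilon)$, and $\delta,\omega\to0$. Moreover,*
$$H'\le-\tfrac12\sum_iq_i\|w_i\|^2-\mathbb A[a_{ij}\tanh(\beta a_{ij})]-\tfrac12\beta e^{-\beta},\tag{9}$$
$$(\delta^2)'\le-c\,\delta^2+C(\omega+1/\beta)\quad\text{almost everywhere},\tag{10}$$
$$\int_s^{s+h}q_i\ge\frac{2h}n-C\sup_{[s,s+h]}(\delta+\omega)\qquad(0<h\le1).\tag{11}$$

*Proof.* We first prove (9)–(11) in the region $\delta,\omega,1/\beta\le\eta$, for a small $\eta(n)$. There $c_{ij}<0$ for $i\ne j$, and $m_l=\alpha_*+O(\delta+\omega)\in[1,2]$. The denominators of the $P_l$ are $1+O(e^{-\beta})$.

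*Inequality (9).* In the coordinates $(z_i,w_i)$, the Riemannian gradient of $\omega^2$ is $(-\|w_i\|^2z_i,\ \|z_i\|^2w_i)$. By (1), $(\omega^2)'$ is the $\mathbb A$-mean of the derivative of (4) in this direction. That derivative is
$$-2b_i+r_{ij}^2c_{ij}+2\langle u_i,u_j\rangle\pm a_{ij}+O(r_{ij}^3).$$
Condition on $S$ and on $\{i,j\}$. Up to factors $1+O(e^{-\beta})$, the four comparisons have weights proportional to $e^{\beta b_{\rm anchor}}e^{\mp\beta a_{ij}}$. Under these product weights, the mean of $b_{\rm anchor}$ is at least $(b_i+b_j)/2$. The mean of $\pm a_{ij}$ is $-a_{ij}\tanh(\beta a_{ij})$.

Since $b_i+b_j-2\langle u_i,u_j\rangle\ge r_{ij}^2$, the conditional mean of the derivative is at most
$$-r_{ij}^2-a_{ij}\tanh(\beta a_{ij})+O(r_{ij}^3+r_{ij}e^{-\beta})\le-\tfrac12r_{ij}^2-a_{ij}\tanh(\beta a_{ij})+Ce^{-2\beta}.$$
Averaging and adding $(e^{-\beta})'\le-\beta e^{-\beta}$ gives (9).

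*Inequality (10).* Let $V\in\mathcal M$ be nearest to $z$. Put $f_i=z_i-v_i$ and $\chi=\max_{i\ne j}|c_{ij}-c_*|\le2\delta$. With $J=I-\mathbf 1\mathbf 1^\top/n$, we have
$$zz^\top=\alpha_*J+O(\chi+\omega^2).$$
The matrix $V$ is obtained by replacing the $n-1$ nonzero singular values of $Jz$ by $\sqrt{\alpha_*}$. Hence $\|Jz-V\|$ and $\|(I-J)z\|^2$ are both $O(\chi+\omega^2)$. In particular,
$$\|f_i-f_j\|=O(\chi+\omega^2),\qquad\delta^2=O(\chi+\omega^2).$$

We have $\langle f_i,z_j\rangle+\langle f_j,z_i\rangle=c_{ij}-c_*+\langle f_i,f_j\rangle$ and $\langle f_i,z_i\rangle\ge-\omega^2/2$. Together with $c_{ij}<0$ and (8), these give
$$(\delta^2)'\le2\sum_i\langle f_i,z_i'\rangle\le-\sum_{i<j}q_{ij}\big(c_{ij}-c_*+\langle f_i,f_j\rangle\big)+O(\omega).$$
Let $c_{\max}=\max_{i\ne j}c_{ij}$. Three estimates control the sum:

- We have $\langle f_i,f_j\rangle\ge-\|f_i-f_j\|^2/4$.
- From $\|\sum_iz_i\|^2\ge0$ we get $\sum_{i\ne j}(c_{ij}-c_*)\ge0$, so $c_{\max}-c_*\ge\chi/n^2$.
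- By (4), $q_{ij}\le Ce^{-\beta(c_{\max}-c_{ij})+C\beta\omega}$, so $\sum q_{ij}(c_{\max}-c_{ij})=O(\omega+1/\beta)$.

Thus $(\delta^2)'\le-\chi/n^2+O(\chi^2+\omega+1/\beta)$, which implies (10).

*Inequality (11).* Let $M=\sum_jz_j$, so $\|M\|=O(\delta)$. By (8), $M'=-\frac{\alpha_*}2\sum_jq_jz_j+O(\delta+\omega)$. Hence
$$\langle z_i,M\rangle'=-\frac{\alpha_*^2}2\Big(q_i-\frac2n\Big)+O(\delta+\omega).$$
Integration gives (11).

*Invariance and convergence.* Inside the region, $\beta$ increases and $H$ decreases. Thus $\omega^2\le\varepsilon^2+e^{-1/\varepsilon}\le2\varepsilon^2$, and (10) gives $\delta^2=O(\varepsilon)$. For small $\varepsilon_0$, the trajectory never leaves the region.

By (9), $\int_0^\infty q_i\|w_i\|^2<\infty$. By (8), the derivative of $\|w_i\|^3$ is then integrable, so $\|w_i\|$ converges. Its limit is zero, because (11) gives $\int_0^\infty q_i=\infty$. Finally, (10) gives $\delta\to0$. ∎

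The next lemma brings $w$ below the scale $1/\beta$, where the loss becomes approximately quadratic in $w$.

**Lemma B.2.** *Suppose that, on an interval $[s_1,s_2)$ of a trajectory from Lemma B.1,*
$$\mathbb E_S\,a_{ij}^2\ge\lambda r_{ij}^2\qquad\text{for all }i\ne j,\tag{12}$$
*where $\lambda>0$. For each $\zeta\in(0,1]$ there is $\varepsilon_1(n,\lambda,\zeta)>0$ such that, if $\delta,\omega,1/\beta\le\varepsilon_1$ on this interval, then on this interval*
$$(\beta\sqrt H)(s)\le3\max\big\{\zeta,\ (\beta\sqrt H)(s_1)\,e^{-(s-s_1)}\big\}.$$

*Proof.* Constants may now depend on $\lambda$. Fix a pair with $r_{ij}>0$ and omit its indices. Since $|a|\le\sqrt2\,r$, (12) gives $\mathbb P_S(|a|\ge c_1r)\ge c_1$ for some $c_1>0$.

Conditional on the pair, $\mathbb A$ reweights the law of $S$ in proportion to $\cosh(\beta a)e^{O(\beta r^2)+O(1)}$. The ratio of the reweighted masses of $\{|a|<c_1r/2\}$ and $\{|a|\ge c_1r\}$ is therefore at most
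$$Ce^{-c_1\beta r/2+C\beta r^2}\le C$$
for small $r$. So $|a|\ge c_1r/2$ has conditional $\mathbb A$-probability bounded below. By (9), for every $i$,
$$H'\le-c_2\,q_i\min\{\|w_i\|,\ \beta\|w_i\|^2\}.\tag{13}$$

Suppose $\beta\sqrt H\ge\zeta$ at time $s$, and put $R=\sqrt{H(s)}$. For small $\varepsilon_1$ we have $e^{-\beta}\le R^2/2$, so some $i$ has $\|w_i\|\ge R/\sqrt{2n}$. By (8), $\|w_i\|$ stays above half this bound until $\int q_i$ has accumulated $c_3R$. By (13), $H$ has then fallen by at least $c_4\zeta R^2$, where we may take $c_4\le1$.

Set $h=c_4\zeta/6$. For small $\varepsilon_1$, (11) shows that this accumulation takes at most $h$ units of time. Over a step of length $h$, $\sqrt H$ is thus multiplied by at most $e^{-3h}$, and $\beta$ by at most $e^{2h}$.

Over any step of length at most $h$, wherever it starts, $\beta\sqrt H$ grows by at most $e^{2h}$. Its values $G_k$ at the times $s_1+kh$ therefore satisfy
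$$G_{k+1}\le\max\{e^{-h}G_k,\ e^{2h}\zeta\}.$$
Induction and $e^{4h}\le3$ give the claim, including between these times. ∎

*Proof of Theorem 4.1.* From here on, constants may depend on all fixed parameters. Lemma B.1 gives $m_l\to\alpha_*$ uniformly. Hence $\mu=e^{-(\alpha_*+o(1))\beta}$, and (1) and (3) give
$$\beta'=(\alpha_*+o(1))\beta,\qquad\log t=(\alpha_*+o(1))\beta.\tag{14}$$

**Step 1: $\beta\omega\to0$.** For a fixed basis, independence of the $\xi_{ik}$ gives
$$\mathbb E\,a_{ij}^2\ge p\sigma^2\sum_k\big(w_{ik}^2z_{jk}^2+w_{jk}^2z_{ik}^2\big).\tag{15}$$
For a Haar basis and any vectors $f,v$, the fourth moments of the sphere give
$$\mathbb E\sum_k(U^\top f)_k^2(U^\top v)_k^2=\frac{\|f\|^2\|v\|^2+2\langle f,v\rangle^2}{d+2}.$$
So the rotated rules satisfy
$$\mathbb E\,a_{ij}^2\ge\frac{p\sigma^2(1-\omega^2)}{d+2}\,r_{ij}^2.\tag{16}$$
In case (a), (12) therefore holds at all times.

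In case (b), choose a neighborhood of $V$ on which all $|z_{jk}|$ are bounded below and $\rho(z)\ge\rho$. While $z$ stays there, (12) holds by (15). Lemma B.2 with $\zeta=1$, together with $\beta(s)\ge\beta(0)e^s$, then gives $\omega\le5\varepsilon e^{-s}$. By (10), $\int(\delta+\omega)\,ds=O(\sqrt\varepsilon)$ up to any exit time.

The set $\mathcal M$ is a single orbit of $O(d)$, so it is a compact smooth manifold. Its nearest-point projection $\Pi$ is smooth nearby, and on $\mathcal M$ the derivative of $\Pi$ is the orthogonal projection onto the tangent space. By (8), $z'=Q\,\Pi(z)+O(\delta+\omega)$ for a bounded symmetric $n\times n$ matrix $Q$. The first term is orthogonal to the tangent vectors $\Pi(z)A$, where $A$ is skew-symmetric. Thus $\|\Pi(z)'\|=O(\delta+\omega)$, and $z$ stays within $O(\sqrt\varepsilon)$ of $V$. For small $\varepsilon$ there is no exit.

In both cases, we can now apply Lemma B.2 from a sufficiently late time, with $\zeta$ arbitrarily small. This gives $\beta\omega\to0$.

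**Step 2: the pair weights become uniform.** Let $\bar q=1/\binom n2$, and let $\hat q_{ij}\propto e^{\beta c_{ij}}$ be a distribution on unordered pairs. Step 1 and (4) give $q=\hat q+o(1)$. Put $\psi_{ij}=\hat q_{ij}-\bar q$ and
$$\Lambda=\sum_{i<j}\bar q\log(\bar q/\hat q_{ij})\ge0,\qquad\text{so that}\qquad\Lambda'=\beta\sum_{i<j}\psi_{ij}(c_{ij}'+\nu'c_{ij}).$$
Since $\sum\psi_{ij}=0$ and $c_{ij}\to c_*$, we have $\sum\psi_{ij}c_{ij}=o(1)$. Let $v_i$ be the rows of the nearest simplex. Using (8) and $\sum_{j\ne i}(v_j-c_*v_i)=0$, we obtain
$$\frac{\Lambda'}\beta=-\frac12\sum_i\Big\|\sum_{j\ne i}\psi_{ij}(v_j-c_*v_i)\Big\|^2+o(1).$$

This quadratic form depends only on $n$. Up to scale, the only linear relation among the $v_i$ is $\sum_iv_i=0$. So the form vanishes only if $\psi_{ij}$ is constant in $j$ for each $i$. Symmetry and $\sum\psi_{ij}=0$ then force $\psi=0$.

Therefore $\Lambda'\le-\beta(c\|\psi\|^2-o(1))$. Whenever $\Lambda$ is bounded away from zero, so is $\|\psi\|$. It follows that $\Lambda\to0$, and hence $q_{ij}\to\bar q$.

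**Step 3: the rate.** Since $\beta\omega\to0$, the conditional $\mathbb A$-law of $S$ given a pair has density $1+o(1)$, uniformly, with respect to the rule. Also $a\tanh(\beta a)=(1+o(1))\beta a^2$. By Step 2 and (15) or (16),
$$\mathbb A[a_{ij}\tanh(\beta a_{ij})]=(1+o(1))\,\beta\bar q\sum_{i<j}\mathbb E\,a_{ij}^2\ge\Big(\frac{2p\sigma^2\rho}n-o(1)\Big)\beta\omega^2 .$$
As $2p\sigma^2\rho/n\le1/2$, (9) gives $H'\le-(2p\sigma^2\rho/n-o(1))\beta H$. By (14), $H\le t^{-2\kappa+o(1)}$. The theorem follows from $D\le2\sqrt H$. ∎

### B.6 Proof of Corollary 4.2

We show that, with probability tending to one, the flow reaches an $\varepsilon_0$-regular state by a time $t_0$ independent of $d$. Lemma B.1 then gives $\alpha\ge1$ after $t_0$. Theorem 3.2 with $\bar\alpha=1$ and Theorem 4.1(a) complete the proof.

**An averaged flow.** Conditional on swapping, $Z^S$ has mean
$$Z^\circ_{ij}=c_{ij}\quad(i\ne j),\qquad Z^\circ_{ii}=\|z_i\|^2-\sigma^2\|w_i\|^2 .$$
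Define $F^\circ$ as in (1), using $Z^\circ$ on swapped batches. Start this flow from $2n$ orthonormal embeddings, with associated matrices $z^0,w^0$. Consider states of the form
$$z=\lambda_1Jz^0+\lambda_2(I-J)z^0,\qquad w=\lambda_3Jw^0+\lambda_4(I-J)w^0 .$$
Let $E_1,\dots,E_4$ be $\|Jz\|^2/n$, $\|(I-J)z\|^2/n$, $\|Jw\|^2/n$ and $\|(I-J)w\|^2/n$. They sum to one.

At any state, the unswapped margins have average $\alpha_*(E_1-E_3)$, and the margins of $Z^\circ$ have average $\alpha_*E_1-\sigma^2(E_3+E_4)$. At states of the displayed form, all margins of the same kind are equal, and so are their weights. Thus $F^\circ=(\nabla\varphi,\varphi)$, where $\varphi=\sum_k\varphi_kE_k$ is a convex combination of the two averages, with its coefficients held fixed in the gradient. In particular, $\varphi_1=\alpha_*$ and $\varphi_2,\varphi_3,\varphi_4\le0$.

Projecting onto the spheres shows that the displayed form is preserved, with
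$$\lambda_k'=(\varphi_k-\varphi)\lambda_k/n,\qquad\nu'=\varphi .$$
Hence $\lambda_k/\lambda_1\le e^{-\alpha_*s/n}$ for $k=2,3,4$, and $\nu'\to\alpha_*$. At some time $s_1=s_1(n,\mathcal I)$, the averaged state is $(\varepsilon_0/2)$-regular.

**Comparison with the true flow.** Obtain the orthonormal embeddings by applying Gram–Schmidt to the random ones. As $d\to\infty$, this moves each vector by $o(1)$ in probability. A uniform unit vector satisfies $\mathbb E\|x\|_4^4=3/(d+2)$. Along the averaged trajectory, all $z_i,w_i$ are bounded combinations of the initial vectors, so their $\ell_4$ norms are uniformly $o(1)$ in probability.

Given the basis $U$ (with $U=I$ in the fixed case), every swapped similarity has mean $Z^\circ_{ij}$ and variance at most
$$C\max_i\big(\|U^\top z_i\|_4^4+\|U^\top w_i\|_4^4\big).$$
This is $o(1)$ for the fixed basis, and has expectation $O(1/d)$ for a Haar basis.

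On $[0,s_1]$, $\nu$ is bounded and $\mu$ is bounded below. The $P_l$ thus differ from their averaged versions by $o(1)$ in $L^1$. The $g_l$ are bounded, and their conditional means are their averaged versions. So $F-F^\circ=o(1)$ uniformly along the averaged trajectory.

The formulas for $F$ extend to the product of unit balls, and are Lipschitz there uniformly in $d$ for bounded $\nu$. By Gronwall's inequality, the true state at time $s_1$ is $\varepsilon_0$-regular with probability tending to one. The lower bound on $\beta\mu$ gives $t(s_1)\le t_0(n,\mathcal I)$. ∎

### B.7 Proof of Proposition 4.3

Consider the states $z_i=\sqrt{1-\gamma^2}\,v_i$, $w_i=\gamma e_d$. Write $\xi_i=(S_i)_{dd}$, so that $u_i=\xi_i\gamma e_d$. Then $a_{ij}=0$ and $Z^S$ is symmetric. Corresponding row and column comparisons have equal weights, so the terms $\pm\nabla a_{ij}$ cancel in (1).

By exchangeability, the $q_{ij}$ are equal. The remaining terms of (4) therefore give a common multiple of $v_i$ as the averaged gradient in $z_i$, and a common multiple of $e_d$ in $w_i$. This family of states is thus invariant. On it,
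$$m=\alpha_*(1-\gamma^2)-\gamma^2\xi_i(\xi_i-\xi_j),\qquad\|\partial_\gamma\theta\|^2=\frac{2n}{1-\gamma^2},$$
and so
$$\gamma'=-\frac{\gamma(1-\gamma^2)}n\Big(\alpha_*+\mathbb A[\xi_i(\xi_i-\xi_j)]\Big).$$

Since $\xi_i(\xi_i-\xi_j)\in[-1/4,2]$, we have $\gamma\to0$ and $m\to\alpha_*$ uniformly. At all sufficiently late times,
$$-\frac{d\log\gamma}{d\nu}\le\frac{\alpha_*+2}{n\alpha_*}+o(1)<\frac3n .$$
Hence $\Delta=2\gamma=\Omega(\beta^{-3/n})$, and (3) gives $\beta=O(\log t)$. ∎
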